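# A Short Convergence Proof for the Forward–Backward–Forward Method for Strongly Monotone Quasi-Variational Inequalities in the Moving Set Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a quasi-variational inequality whose operator is $L$-Lipschitz and $\mu$-strongly monotone, and whose constraint set is a closed convex set translated by an $l$-Lipschitz map with $l<\mu/L$. Mijajlović, Zajmović and Jaćimović gave an exponential estimate for the associated forward–backward–forward dynamical system. We derive this estimate in a few lines from one inequality of Tseng's type. The proof covers every step size $\alpha\le 3/(5L)$, which includes all those that they allow. Convergence follows when the exponent is negative, a condition that is used in their proof but misprinted in their statement. We avoid the cocoercivity inequality behind the original proof, which can fail for non-gradient operators. With an additional scalar computation, we also obtain their linear rate for the discrete algorithm whenever $\alpha\le 1/(\sqrt2L)$ and the same exponent is negative.

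**Keywords:** quasi-variational inequalities; moving set; Tseng's method; exponential convergence; linear convergence

**MSC:** 47J20; 49J40; 65K15; 90C33

## 1. Introduction

A variational inequality (VI) describes an equilibrium of an operator $F$ over a fixed convex set [1]. In a quasi-variational inequality (QVI), which goes back to [2], the set depends on the unknown. One seeks $x^*\in C(x^*)$ with

$$\langle F(x^*),z-x^*\rangle\ge0,\qquad \forall z\in C(x^*).\tag{1}$$

We consider the moving set case, in which all these sets are translates of one set:

$$C(x)=c(x)+C_0.\tag{2}$$

Tseng's forward–backward–forward method [3] solves monotone Lipschitz VIs with one projection per step. Its continuous version was studied by Banert and Boţ [4] and by Boţ, Csetnek and Vuong [5]. Mijajlović, Zajmović and Jaćimović [6] carried both versions over to (1) and (2). Their main theorem [6, Theorem 1] bounds the distance from the trajectory to $x^*$ by $e^{A_1(\alpha)t}\|x_0-x^*\|$, where

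$$A_1(\alpha)=\frac l2+\frac{\alpha l^2(L+\mu)}4-\frac{\alpha L\mu}{2(L+\mu)}.\tag{3}$$

Here $\alpha$ is the step size, $F$ is $L$-Lipschitz and $\mu$-strongly monotone, and $c$ is $l$-Lipschitz with $l<\mu/L$. Their second theorem treats the algorithm, with the factor $A_2(\alpha)=1+2A_1(\alpha)$.

Two other works are close to this one. Altangerel [7] studies the same system for general constraint maps, assuming $(1+\alpha L)(1+\theta)<2$ with $\theta=l+\sqrt{1-2\alpha\mu+\alpha^2L^2}$. Since $\theta\ge|1-\alpha L|$, no step size meets this condition. Adly, Cojocaru and Le [8] apply Tseng's method after a change of variables, which gives a different iteration involving $(I-c)^{-1}$.

The proof in [6] rests on the inequality

$$\|F(x)-F(y)\|^2+\mu L\|x-y\|^2\le(L+\mu)\langle F(x)-F(y),x-y\rangle.\tag{4}$$

It then converts the projection residual into the velocity, optimizes an auxiliary parameter, and ends with an integral estimate for the velocity. Our proof needs none of these steps. Removing (4) also closes a gap: this inequality holds for gradients [9, Lemma 3.4], but not for all strongly monotone Lipschitz operators (Example 1).

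The proofs of both theorems in [6] require $A_1(\alpha)<0$ for convergence, and this condition is misprinted in both statements. We prove the theorems with the condition restored. For the dynamical system, we also prove the estimate on the printed range, where it does not imply convergence. Remarks 1 and 2 give the details.

### Outline of the Paper

Section 2 contains the assumptions and the basic inequality. The main theorem is proved in Section 3. Section 4 treats the algorithm and is not needed for the main theorem. Section 5 gives three examples, and Section 6 concludes.

## 2. Preliminaries

Let $E$ be a real Hilbert space, for instance a Euclidean space.

**Assumption 1.** *There are constants $0<\mu\le L$ such that $F:E\to E$ satisfies*

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad \langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\forall x,y\in E.$$

**Assumption 2.** *The sets $C(x)$ are given by (2), where $C_0$ is non-empty, closed and convex, and $c:E\to E$ is $l$-Lipschitz with $0\le l<\mu/L$.*

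Under these assumptions, (1) has exactly one solution $x^*$; see [10, Corollary 2] or [9, Lemma 3.3]. As in [6], we take this fact as known.

The projection $\mathcal P_C$ onto a non-empty closed convex set $C$ is nonexpansive, and $\mathcal P_C(p)$ is the unique point $y\in C$ with

$$\langle y-p,z-y\rangle\ge0,\qquad\forall z\in C.\tag{5}$$

For $\alpha>0$ and $x\in E$, define

$$y=\mathcal P_{C(x)}(x-\alpha F(x)),\qquad T(x)=y+\alpha(F(x)-F(y)).$$

Since $y=c(x)+\mathcal P_{C_0}(x-\alpha F(x)-c(x))$, the map $T$ is Lipschitz. By (1) and (5), $T(x^*)=x^*$. Throughout, we write

$$u=x-x^*,\qquad v=T(x)-x,\qquad w=y-x,\qquad d=y-x^*=u+w.$$

For constant $c$, the next lemma is Tseng's classical inequality [3]; see also [5, Proposition 3.1]. The two translated test points in its proof are those used in [6].

**Lemma 1.** *Under Assumptions 1 and 2, for all $\alpha>0$ and $x\in E$,*

$$\|u+v\|^2+2\alpha\mu\|d\|^2+(1-\alpha^2L^2)\|w\|^2\le\|u\|^2+2l\|u\|\big(\|v\|+\alpha L\|d\|\big).\tag{6}$$

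**Proof.** Let $\delta=c(x)-c(x^*)$. Take $z=x^*+\delta\in C(x)$ in the inequality (5) for $y$, and $z=y-\delta\in C(x^*)$ in (1). Adding the first inequality to $\alpha$ times the second gives

$$\big\langle v+\alpha(F(y)-F(x^*)),\,d-\delta\big\rangle\le0.$$

By Assumption 1 and $\|\delta\|\le l\|u\|$,

$$\langle v,d\rangle+\alpha\mu\|d\|^2\le l\|u\|\big(\|v\|+\alpha L\|d\|\big).$$

Now use $2\langle v,d\rangle=\|u+v\|^2-\|u\|^2+\|w\|^2-\|v-w\|^2$ and $\|v-w\|\le\alpha L\|w\|$. $\square$

## 3. A Dynamical System of Forward–Backward–Forward Type

In our notation, the system of [6] is

$$\dot x(t)=T(x(t))-x(t),\qquad x(0)=x_0.\tag{7}$$

Its right-hand side is Lipschitz, so it has a unique solution in $C^1([0,\infty),E)$. Alongside (3), we use the exponent

$$A_0(\alpha)=\frac{l^2}2+\frac{\alpha l^2L^2}{2\mu}-\frac{\alpha L\mu}{2(L+\mu)}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\alpha L\le3/5$. Then the solution of (7) satisfies*

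$$\|x(t)-x^*\|\le e^{A_0(\alpha)t}\|x_0-x^*\|\le e^{A_1(\alpha)t}\|x_0-x^*\|,\qquad t\ge0.\tag{8}$$

*If $A_1(\alpha)<0$, or merely $A_0(\alpha)<0$, then $x(t)\to x^*$ and $\dot x(t)\to0$ exponentially.*

**Proof.** Insert into (6) the bounds

$$2l\|u\|\|v\|\le\|v\|^2+l^2\|u\|^2,\qquad 2lL\|u\|\|d\|\le\mu\|d\|^2+\frac{l^2L^2}\mu\|u\|^2,\qquad 1-\alpha^2L^2\ge\alpha L.$$

The terms $\|v\|^2$ cancel, and we are left with

$$2\langle u,v\rangle\le\Big(l^2+\frac{\alpha l^2L^2}\mu\Big)\|u\|^2-\alpha\big(\mu\|d\|^2+L\|w\|^2\big).$$

By the Cauchy–Schwarz inequality,

$$\mu\|d\|^2+L\|w\|^2\ge\frac{L\mu}{L+\mu}\big(\|d\|+\|w\|\big)^2\ge\frac{L\mu}{L+\mu}\|u\|^2.$$

Along the trajectory $\dot u=v$, so $\frac{d}{dt}\|u\|^2\le2A_0(\alpha)\|u\|^2$. This proves the first inequality in (8). The second follows from $l\le\mu/L$ and $\alpha(2L+\mu)\le2$, because

$$2(A_1-A_0)=l\Big[1-l-\frac{lL}\mu\cdot\frac{\alpha(2L+\mu)}2\Big(1-\frac\mu L\Big)\Big]\ge l\Big(\frac\mu L-l\Big)\ge0.$$

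Finally, $T-I$ is Lipschitz and vanishes at $x^*$, so $\|\dot x(t)\|$ is at most a constant times $\|x(t)-x^*\|$. $\square$

**Remark 1.** The step size conditions printed in [6, Theorem 1] are

$$0<\alpha<\min\Big\{\alpha_0,\frac1{\sqrt2L}\Big\},\qquad \frac{\alpha L}{1-2\alpha^2L^2}\Big(\frac{2\mu}{L+\mu}+\sqrt{2(1-2\alpha^2L^2)}\Big)<1-\frac l2,$$

where

$$\alpha_0=\frac{2l(L+\mu)}{2L\mu-l^2(L+\mu)^2}.$$

The second condition forces $\sqrt2\,\alpha L<\sqrt{1-2\alpha^2L^2}$, that is, $\alpha L<1/2$. Hence (8) holds for all these step sizes, whether or not $\alpha<\alpha_0$.

The number $\alpha_0$ is the zero of $A_1$, and $0<\alpha<\alpha_0$ makes $A_1(\alpha)$ *positive*. The inequality $\alpha<\alpha_0$ is therefore printed in the wrong direction: both the proof in [6] and Remark 1 there require $A_1(\alpha)<0$. With this correction, Theorem 1 contains every conclusion of [6, Theorem 1]. We make no convergence claim when $A_0(\alpha)\ge0$, and the argument of [6] gives none in that case either.

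## 4. A Forward–Backward–Forward Algorithm

Explicit Euler steps of length one turn (7) into the algorithm of [6].

**Algorithm 1.** Given $x_0\in E$ and $\alpha>0$, compute for $n=0,1,\dots$

$$y_n=\mathcal P_{C(x_n)}(x_n-\alpha F(x_n)),\qquad x_{n+1}=y_n+\alpha(F(x_n)-F(y_n))=T(x_n).$$

Suppose that Assumptions 1 and 2 hold, that $0<\alpha L\le1/\sqrt2$, and that $A_2=1+2A_1(\alpha)<1$. We deduce from Lemma 1 that

$$\|T(x)-x^*\|^2\le A_2\|x-x^*\|^2,\qquad\forall x\in E.\tag{9}$$

The constants need more care here, because (9) is almost attained for some data (Example 3).

*Step 1: normalization.* The condition $A_2<1$ gives $l<\alpha L\mu/(L+\mu)$. For $L\le\Lambda\le1/(\sqrt2\alpha)$, it follows that

$$l<\frac{\alpha\Lambda\mu}{\Lambda+\mu}<\frac\mu{\Lambda+\mu}.$$

Thus Assumptions 1 and 2 still hold with $\Lambda$ in place of $L$. This replacement can only decrease $A_2$, whose derivative in $\Lambda$ is $\alpha\big(l^2/2-\mu^2/(\Lambda+\mu)^2\big)<0$. We may therefore assume $\alpha L=1/\sqrt2$.

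Put $\kappa=\mu/L\in(0,1]$ and $b=\alpha\mu=\kappa/\sqrt2$, and write $l=bs$ and $1-A_2=br$. Then $s\ge0$, $r>0$, and the definition of $A_2$ becomes

$$2(1+\kappa)(r+s)+\gamma s^2=2,\qquad\gamma=\tfrac12\kappa(1+\kappa)^2.\tag{10}$$

*Step 2: reduction to a scalar inequality.* With $h=\frac54-b$, Assumption 1 gives

$$\|v\|^2=\|w-\alpha(F(y)-F(x))\|^2\le\big(\tfrac32-2b\big)\|w\|^2\le h^2\|w\|^2.$$

Inequality (9) is trivial for $x=x^*$. Otherwise, set

$$\rho=\frac{\|u+v\|}{\|u\|},\qquad D=\frac{\|d\|}{\|u\|},\qquad W=\frac{\|w\|}{\sqrt2\,\|u\|}.$$

From (6) and from $u+v=d+(v-w)$, we obtain

$$1-\rho^2\ge2bD^2+W^2-\sqrt2\,l(D+2hW),\qquad\rho\le D+W.$$

Let $X=D+W$, $Y=W-2bD$, and $K=\sqrt2(1+4bh)=\sqrt2+5\kappa-2\sqrt2\kappa^2$. Multiplying the first inequality by $1+2b$ gives

$$\begin{aligned}(1+2b)(1-\rho^2)&\ge2bX^2-KlX+Y^2-\sqrt2\,l(2h-1)Y\\&\ge2bX^2-KlX-2\big(\tfrac34-b\big)^2l^2\\&\ge b\big(2X^2-KsX-\tfrac18s^2\big).\end{aligned}\tag{11}$$

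The last line uses $\frac1{16}-b(\frac34-b)^2=(1-b)(b-\frac14)^2\ge0$. In Step 3 we check that (10) implies

$$(1+4b)r+Ks+\tfrac18s^2\le2.\tag{12}$$

In particular, $0\le Ks\le2$. Using $X\le(1+X^2)/2$ and then $X\ge\rho$ in (11), we get

$$\big(1+4b-\tfrac12bKs\big)(1-\rho^2)\ge b\big(2-Ks-\tfrac18s^2\big)\ge(1+4b)\,br.$$

The first factor on the left lies in $(0,1+4b]$. Hence $1-\rho^2\ge br=1-A_2$, which is (9).

*Step 3: proof of (12).* Let $s_*$ be the positive solution of (10) for $r=0$. Comparing the two equations gives $r\ge s_*-s\ge0$. Put

$$P=2(1+\kappa)-(1+4b)\ge1-0.83\kappa>0,\qquad R=K+\tfrac18s_*-2(1+\kappa).$$

By (10), the right side of (12) minus its left side is at least

$$P(s_*-s)-Rs+\gamma s^2.$$

This is non-negative if $R\le0$. If $0<R\le\min\{P,\gamma s_*\}$, it is at least $R(s_*-s)^2/s_*\ge0$. So it remains to show that $R\le\min\{P,\gamma s_*\}$.

The quadratic formula and Taylor's theorem give

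$$\gamma s_*=(1+\kappa)^{3/2}-(1+\kappa)\ge\tfrac12\kappa+\tfrac38\kappa^2-\tfrac1{16}\kappa^3\ge\tfrac12\kappa+\tfrac5{16}\kappa^2.$$

Thus $1/s_*=1+\kappa+\gamma s_*/2\ge1+\frac54\kappa$. Since

$$\big(1+\tfrac54\kappa\big)\big(1-\kappa+\tfrac12\kappa^2\big)=1+\tfrac18\kappa(2-6\kappa+5\kappa^2)\ge1,$$

we have $s_*\le1-\kappa+\frac12\kappa^2$, and so $R\le-0.46+2.875\kappa-2.76\kappa^2$. Consequently,

$$\gamma s_*-R\ge0.46-2.375\kappa+3.07\kappa^2,\qquad P-R\ge1.46-3.705\kappa+2.76\kappa^2.$$

Both quadratics have negative discriminant and are therefore positive. This proves (12).

Iterating (9) yields the following result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $0<\alpha L\le1/\sqrt2$, and suppose that $A_2(\alpha)=1+2A_1(\alpha)<1$. Then the iterates of Algorithm 1 satisfy*

$$\|x_{n+1}-x^*\|^2\le A_2(\alpha)^{n+1}\|x_0-x^*\|^2,\qquad n\ge0.$$

*In particular, $x_n\to x^*$ and $\|x_{n+1}-x_n\|\to0$.*

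**Remark 2.** In [6, Theorem 2], the factor is printed as $C_2$, which is not defined there, and the lower bound on $\alpha$ is printed as $-\alpha_0$. The derivation preceding that theorem shows that the factor is $A_2$ and that the lower bound is meant to ensure $A_2<1$. Example 2 shows that the statement is false without this correction. The additional upper bound on $\alpha$ imposed there is not needed.

## 5. Numerical Examples

Identify $\mathbb R^2$ with $\mathbb C$, and take $\alpha=1$ and $F(x)=Mx$ with $M=0.3+0.64i$. Then $\mu=0.3$, $L=\sqrt{0.4996}<1/\sqrt2$, and $T(x)=Mx+(1-M)y$. In Examples 2 and 3, the solution is $x^*=0$.

**Example 1.** For this operator, the left side of (4) equals $L(L+\mu)|x-y|^2$ and the right side equals $\mu(L+\mu)|x-y|^2$. Hence (4) fails whenever $x\ne y$.

**Example 2.** Let $C_0$ be the closed unit disc and $c(x)=0.4ix$, so that $l=0.4<\mu/L$. The lower bound on $\alpha$ printed in [6, Theorem 2] is negative, and the two upper bounds are about $1.076$ and $1.0004$. Thus $\alpha=1$ satisfies the printed conditions. However,

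$$T(x)=(0.556+0.92i)x+(1-M)p\quad\text{for some }p\text{ with }|p|\le1.$$

Therefore $|T(x)|\ge1.07|x|-1\ge1.02|x|$ for $|x|\ge20$. From any such starting point, $|x_{n+1}-x_n|\to\infty$.

**Example 3.** Let $C_0=\{z:4\operatorname{Im}z\ge\operatorname{Re}z\}$, $c(x)=(-0.05+0.185i)x$, and $l=0.192$. Then $A_2\approx0.99995$. At $x=1$,

$$y=c(1)+\tfrac{2.175}{17}(4+i),\qquad T(1)\approx0.8235+0.5635i,\qquad|T(1)|^2\approx0.9957.$$

For these data, (9) is attained to within half a percent.

## 6. Conclusions

Under Assumptions 1 and 2, the motion of the constraint set adds a single error term to Tseng's inequality. In continuous time, two applications of Young's inequality absorb this term and give the estimate of [6] for $\alpha L\le3/5$. The trajectory converges exponentially when the exponent is negative. In discrete time, the same inequality gives the linear rate of [6] for $\alpha L\le1/\sqrt2$ and $A_2<1$. Neither proof requires $F$ to be a gradient, $E$ to be finite-dimensional, or $C_0$ to have interior points.
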